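# The Memory Cost of Nesterov Acceleration: An Exact Tradeoff Between Stored Bits and Gradient Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient method on digital hardware keeps a finite state between gradient evaluations. For an $L$-smooth, $\mu$-strongly convex objective whose minimizer has norm at most $R$, writing down an $\varepsilon$-minimizer takes about $b_0=\frac12\log_2(LR^2/\varepsilon)$ bits per coordinate. We determine how many evaluations are needed when the entire state is limited to $b_0+\theta\log_2\kappa$ bits per coordinate, where $\kappa=L/\mu$. In high dimension, and up to logarithms of the accuracy, the answer is
$$\kappa^{\max\{1-2\theta,\,1/2\}+o(1)}.$$
Thus gradient descent is optimal at minimal memory, and acceleration costs $(\frac14+o(1))\log_2\kappa$ additional bits per coordinate. The lower bound allows every fixed number format and every randomized update rule. The matching algorithm spends essentially all of its memory on the current query point. Its momentum and all other auxiliary variables occupy only $o(\log\kappa)$ bits per coordinate.

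## I. Introduction

Quantized optimization methods are used when bandwidth, storage or arithmetic is limited. Wu, Du, Doostmohammadian, Johansson and Rikos [1] recently asked whether Nesterov acceleration survives quantization. In their method, QANM, all nodes share two iterates on a grid $\Delta\mathbb Z^p$. They prove the rate $1-\kappa^{-1/2}$ up to a residual of order $\kappa Lp\Delta^2$.

Their result shows two costs of acceleration. The first is precision: to certify a given accuracy, the grid must be refined as $\kappa$ grows. The second is momentum: another vector must be stored. It is not clear how much of either cost is necessary.

On the first cost, Devolder, Glineur and Nesterov [2] proved that fast methods must accumulate the errors of an adversarial inexact oracle. That bound does not cover a method that receives exact gradients and chooses its own rounding. The works [3], [4] limit the bits used for gradients, but allow real-valued states.

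On the second cost, step-size schedules [5] avoid momentum, but need about $\kappa^{0.79}$ evaluations and use real iterates. Woodworth and Srebro [6] asked for the tradeoff between memory and oracle calls in convex optimization. Lower bounds such as [7]–[9] concern nonsmooth or feasibility problems in which cutting-plane methods beat gradient methods. They do not separate gradient descent from accelerated gradient descent, since both use nearly linear memory.

This leaves the following question: *how fast can a first-order method be, given the total number of bits that it stores?*

**Main Contributions.** We determine the optimal exponent over the whole range from gradient descent to Nesterov's method.

- We construct an algorithm that stores $b_0+(\theta+o(1))\log_2\kappa$ bits per coordinate and uses $\kappa^{1-2\theta+o(1)}$ evaluations, for every $\theta\in[0,\frac14]$ (Theorem 1).
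- We prove that every algorithm storing $b_0+B$ bits per coordinate needs order $\kappa\,4^{-B-O(\sqrt B)}$ evaluations (Theorem 2).
- Consequently, the precision cost is unavoidable, while the momentum cost vanishes to leading order (Corollary 1).

The algorithm nests the accelerated proximal point method [10], [11], which we analyze with estimate sequences [12]. Its new ingredient is a dichotomy for sublevel sets. If a sublevel set is thin, a proximal step removes rounding noise, so very coarse momentum suffices. Otherwise, Milman's argument for Dvoretzky's theorem [13] allows a random set of directions to be frozen. The lower bound builds on smoothed maxima of hidden linear functions [14]–[16].

## II. Notation and Background

The norm is Euclidean, $\mathbb B(x,t)$ is a closed ball, and $P_{\mathcal A}$ is the orthogonal projection onto an affine subspace $\mathcal A$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A subscript $K$ allows dependence on a parameter $K$.

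### A. Geometric Notions

An $s$-net of a set is a subset that comes within distance $s$ of each of its points. We use four standard facts [13].

- **(F1)** A subset of a radius-$t$ ball in $\mathbb R^n$ has an $s$-net of size at most $(1+2t/s)^n$.
- **(F2, Sudakov)** If $\mathcal K$ has no $s$-net of size at most $\mathcal N$, then $\mathbb E\sup_{u\in\mathcal K}\langle Z,u\rangle\ge cs\sqrt{\ln\mathcal N}$ for a standard Gaussian $Z$.
- **(F3, Lévy)** A 1-Lipschitz function on the unit sphere of $\mathbb R^n$ deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$.
- **(F4)** A standard Gaussian $n\times n'$ matrix has norm above $\sqrt n+\sqrt{n'}+t$ with probability at most $2e^{-ct^2}$.

### B. Quantizers

Let $\mathrm{rd}_\rho$ denote unbiased stochastic rounding, independent across coordinates, to the grid $(\rho/\sqrt p)\mathbb Z^p$. We call $\rho$ its radius. By Hoeffding's inequality, the rounding error $e$ satisfies
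$$\|e\|\le\rho,\qquad \Pr\big(|\langle e,a\rangle|>t\rho\|a\|\big)\le2e^{-2pt^2}\tag{1}$$
for every fixed $a$. By a volume comparison, a ball of radius $t\rho$ contains at most $(C(1+t))^p$ grid points.

## III. Problem Formulation

We use the model of [6], with randomized updates. An algorithm with $S$ bits has states $M_t\in\{0,1\}^S$ and runs
$$X_t=\mathrm{dec}_t(M_t),\qquad M_{t+1}=\mathrm{enc}_t\big(M_t,f(X_t),\nabla f(X_t),\sigma\big).$$
Here $\sigma$ is a read-only random string. The output is decoded from the last state. Computation within an update is unrestricted, but only the $S$ bits survive it. The decoders describe the number format. They are arbitrary and may vary with time, but they do not read $\sigma$.

### Operational Assumptions

**Assumption 1.** The function $f:\mathbb R^p\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth. Its minimizer satisfies $\|x^*\|\le R$ and $|f(x^*)|\le LR^2$. The accuracy satisfies $0<\varepsilon\le\mu R^2/36$.

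The bound on $f(x^*)$ only serves to make function values storable. Put
$$\kappa=L/\mu,\qquad b_0=\tfrac12\log_2(LR^2/\varepsilon).$$
A volume argument for the functions $\frac L2\|x-a\|^2$ shows that the output alone needs $p(b_0-\frac12)$ bits.

Let $N(B)$ be the least number of evaluations with which an algorithm storing at most $p(b_0+B)$ bits finds an $\varepsilon$-minimizer of every such $f$ with probability at least $2/3$.

## IV. Acceleration with Minimal Memory

### A. The Algorithm

A *task* consists of a function $h$, a number $\lambda>0$, an affine subspace $\mathcal A$, a start $y\in\mathcal A$ and a radius $D$. The function $h$ is $f$ plus a known quadratic, and $h-\frac\lambda2\|\cdot\|^2$ is convex and $L$-smooth. Let $x^\circ$ minimize $h$ on $\mathcal A$. The task is *valid* if $\|y-x^\circ\|\le D$.

A *certificate* is a convex combination, over queried points $X_i$, of the form
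$$Q(u)=\sum_i\alpha_i\Big[h(X_i)+\langle\nabla h(X_i),u-X_i\rangle+\tfrac\lambda2\|u-X_i\|^2\Big].$$
It satisfies $Q\le h$ on $\mathbb R^p$. A call either fails or returns a point $v\in\mathcal A$ and the score
$$V=Q(y)-\tfrac\lambda2\|y-v\|^2$$
of a certificate $Q$. The certificate itself is never stored. These data define a vector $\zeta$ parallel to $\mathcal A$ through
$$Q(u)=V+\tfrac\lambda2\|u-v\|^2+\lambda\langle\zeta,u-y\rangle,\qquad u\in\mathcal A.\tag{2}$$

The parameters are chosen in the following order: a large absolute constant $A_*$; small absolute constants $c_1,c_2$; a large constant $K$; and constants $r,m,j_0$ depending only on $K$. Finally $\kappa$, and then $p$, are taken large.

Put $\beta=K^2-1$. Starting from $A_0=0$, define $a_t>0$ by
$$A_{t+1}=A_t+a_t,\qquad K^2a_t^2=A_{t+1}(1+A_{t+1}).$$
Let $n$ be the first index with $A_n\ge A_*$. Set $\gamma_0=0$ and
$$\gamma_t=\frac{(1+A_t)A_{t-1}}{\beta a_ta_{t-1}},\qquad \omega_t=\sum_{i=t}^{n-1}\frac{a_i}{A_n(1+A_{i+1})},\qquad w_t=\frac{a_t\omega_t}{1-\omega_0}.$$
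The weights $w_0,\dots,w_{n-1}$ sum to one. Within a task, "rounding" means storing a grid point and using its projection onto $\mathcal A$.

---

**Algorithm 1: SOLVE$(h,\lambda,\mathcal A,y,D)$**

**Base case.** If $\lambda\ge450L$, query the grid point $\mathrm{rd}_D(y)$. Use its one-term certificate $Q$ and return $v=\arg\min_{\mathcal A}Q$. Fail if $\|v-y\|>4D$.

Otherwise, choose units in which $y=0$ and $\lambda=D=1$.

1. **Momentum branch.** Set $x_0=\hat x_{-1}=0$. For $t=0,\dots,n-1$:
   - Round $x_t$ and $x_t+\gamma_t(x_t-\hat x_{t-1})$ at radius $1$. Keep only the results, $\hat x_t$ and $\hat s_t$.
   - Compute
   $$x_{t+1}=\mathrm{REFINE}\big(h+\tfrac\beta2\|\cdot-\hat s_t\|^2,\,K^2,\,\mathcal A,\,\hat s_t,\,14,\,c_1K^{-3/2}\big).$$
   Its certificate has the form $Q_t+\frac\beta2\|\cdot-\hat s_t\|^2$, where $Q_t$ is a certificate for $h$. Fail if $\|x_{t+1}\|>3$.

   The branch's certificate is $\sum_tw_tQ_t$. Its point is $x_n/(1-\omega_0)$, rounded at radius $10^{-4}$.

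2. **Freezing branch.** Skip this branch if the call already lies inside $j_0$ freezing branches. Otherwise, draw a uniformly random orthonormal basis of $\mathcal A$. Let $W_1,\dots,W_m$ be spanned by disjoint groups of $\lfloor\dim\mathcal A/m\rfloor$ basis vectors. For each $i\le m$, repeat $n_1=\lceil\ln^4\kappa\rceil$ times:
   - Draw a $k\times p$ matrix $G$ with independent $\mathcal N(0,1/k)$ entries, where $k=\lceil p/\ln^3\kappa\rceil$.
   - Run $\mathrm{REFINE}\big(h,1,\mathcal A\cap W_i^\perp,0,4,c_2/(6K^2)\big)$.
   - During the run, accumulate the sketch $Gw$, where $w=\sum_j\alpha_jP_{\mathcal A}(X_j-\nabla h(X_j))$ minimizes the run's certificate over all of $\mathcal A$. Fail if $\|GP_{\mathcal A}(X_j-\nabla h(X_j))\|>2\kappa^2$ at some query, or if the final sketch has norm above $6/r$.

   The branch's certificate is the average of the certificates. Its point is the average of the vectors $G^\top Gw$, accumulated with rounding radius $c_2/(mn_1)$.

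3. **Selection.** A branch also fails if one of its subcalls fails or its point has norm above $4$. Return the surviving branch with the larger score. Fail if neither survives.

---

**Algorithm 2: REFINE$(h,\lambda,\mathcal A,y,D,D')$**

1. Round $y$ at radius $D/2$ and call $\mathrm{SOLVE}(h,\lambda,\mathcal A,y,D)$. Fail if that call fails.
2. If $D\le D'$, return its result. Otherwise replace $y$ by the returned point, halve $D$, and repeat.

---

Scores and sketches are weighted sums over queries, and each branch combines its subcalls with fixed weights. To compute them for its ancestors, an active call therefore needs only a partial sum for its current branch and a total for its finished branch. Scalars are kept to accuracy $1/p$. Sketches are rounded stochastically in $\mathbb R^k$ at radius $\kappa^{-2}$.

The momentum branch reduces the condition number by a factor $K^2$ while storing only $O(1)$ bits per coordinate. Its rounding errors are as large as the distance to the solution, so it cannot succeed on every task. The freezing branch handles the remaining tasks. It is expensive, but at most $j_0$ such branches are ever nested. The scores make it unnecessary to know which case holds.

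### B. Convergence of Algorithm 1

In this subsection and Appendices A–D, $p\to\infty$ with all other parameters fixed. The number of calls is bounded independently of $p$. "With high probability" (w.h.p.) and $o(1)$ refer to this limit, in probability, uniformly over $f$ and the preceding history.

A vector generated during a call is *diffuse* if its inner product with any unit vector determined by $f$ and the history before that call is $o(D)$. Rounding errors are diffuse by (1). Bounded linear combinations of diffuse vectors, and selections among finitely many of them, are also diffuse.

A result is *sound* if $\zeta$ in (2) is diffuse and $\|\zeta\|\le6K^2D$. A call is *correct* if the following hold w.h.p.:

- any result that it returns is sound, even for an invalid task;
- on a valid task it does not fail, and
$$V\ge h(x^\circ)-\lambda D^2/100,\qquad\|v-x^\circ\|\le D/6.\tag{3}$$

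For a valid task in the units of Algorithm 1, normalize $h(x^\circ)=0$ and put
$$\mathcal K=\{u\in\mathcal A:\ \|u\|\le8,\ h(u)\le25K^2\}.$$
The task is *thin* if $\mathcal K$ has a $K^{-4}$-net of size at most $\exp(K^{-8}p)$.

**Lemma 1.** *Suppose its subcalls are correct. Then w.h.p. the momentum branch fails or is sound. On a valid thin task, it w.h.p. returns a score of at least $-1/200$.*

**Proof.** See Appendix A. ∎

**Lemma 2.** *Suppose its subcalls are correct. Then w.h.p. the freezing branch fails or is sound. On a valid task that is not thin, it w.h.p. returns a score of at least $-1/200$.*

**Proof.** See Appendix B. ∎

**Proposition 1.** *SOLVE, started with $\mathcal A=\mathbb R^p$ and $\lambda\ge\mu$, is correct.*

**Proof.** See Appendix C. ∎

**Theorem 1.** *For every $\eta>0$ there is a $\kappa_0$ with the following property. Under Assumption 1, if $\kappa\ge\kappa_0$ and $0\le\theta\le\frac14$, then for all sufficiently large $p$,*
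$$N\big((\theta+\eta)\log_2\kappa\big)\le\kappa^{1-2\theta+\eta}\ln^2(\mu R^2/\varepsilon).$$

**Proof.** See Appendix D. ∎

### C. Optimality

An algorithm with few states has few possible query points. The next lemma constructs a hard objective for any such set of points.

**Lemma 3.** *Let $\Lambda\ge1$ be an integer, $Y\ge1$, $T\ge2$ and $p\ge CT^8$. Put*
$$H=2^{12},\quad\Gamma=5H(HY)^{1/\Lambda},\quad g=\Gamma^{-\Lambda-1}/16,\quad k=\lfloor(gT/20)^2\rfloor.$$
*Suppose $\mathcal Z\subset\mathbb R^p$ has at most $(YT)^p$ points in $\mathbb B(0,5T)$. Consider any randomized algorithm making at most $k2^{-\Lambda}-1$ queries, all in $\mathcal Z$. There is a $T^{-2}$-strongly convex, $53\Lambda$-smooth $f$, with $\|x^*\|\le3T$ and $|f(x^*)|\le17$, on which its output has gap greater than $1$ with probability at least $0.9$.*

**Proof.** See Appendix E. ∎

**Theorem 2.** *Under Assumption 1, for every $B\ge0$ and $p\ge C\kappa^4$,*
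$$N(B)\ge c\max\big\{\sqrt\kappa,\ \kappa\,4^{-B-C\sqrt B}\big\}-1.$$

**Proof.** See Appendix F. ∎

Since $N(B)$ is nonincreasing, the two theorems give the following.

**Corollary 1.** *Fix $\theta>0$ and the ratio $\mu R^2/\varepsilon\ge36$. As $\kappa\to\infty$, in all sufficiently large dimensions,*
$$N(\theta\log_2\kappa)=\kappa^{\max\{1-2\theta,\,1/2\}+o(1)}.$$

**Remark 1 (The Two Endpoints).** Let $\varepsilon=\mu R^2/36$, so that $b_0=\frac12\log_2\kappa+O(1)$. Acceleration then requires asymptotically $3/2$ times the memory occupied by the answer.

At the other endpoint, consider gradient descent with step $1/L$, projection onto $\mathbb B(0,R)$, and stochastic rounding at radius $\rho=\sqrt{\varepsilon/(4L)}$. It satisfies the standard inequality
$$\mathbb E\|x^+-x^*\|^2\le\|x-x^*\|^2-\tfrac2L\big(f(x)-f(x^*)\big)+\rho^2.$$
A random iterate therefore succeeds after $O(\kappa)$ steps with $B=O(1)$. By Theorem 2, $N(B)=\Theta(\kappa)$ for every sufficiently large constant $B$.

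**Remark 2 (Scope).** Theorem 1 is a complexity result. Its constants and dimension threshold are very large, and we do not propose the algorithm for practical use. Theorem 2 allows stochastic rounding and error feedback. It does not cover formats whose decoder reads an uncounted random string.

## V. Application: Quantized Momentum with Exact Agreement

Give every node in [1] the same cost $f$. The common state of QANM is a pair of grid vectors, and its look-ahead point is a fixed function of that pair. With any finite word length, QANM is therefore an algorithm in the model of Section III.

The bound in [1] certifies accuracy $\varepsilon$ when $p\Delta^2$ is of order $\varepsilon/(\kappa L)$. This corresponds to $\frac12\log_2\kappa$ additional bits per coordinate for the current iterate, before the previous iterate is counted. Theorem 2 shows that no change of momentum, rounding rule or fixed quantizer can preserve acceleration with fewer than $(\frac14-o(1))\log_2\kappa$ additional bits in total. Theorem 1 attains that threshold for the centralized recursion.

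These statements concern the stored state. Individual messages can be shorter, for example through differential quantization [4].

## VI. Conclusions and Future Directions

We determined the exponent of the memory–evaluation tradeoff for smooth strongly convex minimization in high dimension. To leading order, each additional bit per coordinate divides the number of evaluations by four, until the accelerated rate is reached.

It remains open whether the $\kappa^{o(1)}$ factors can be removed, and whether a simple coordinatewise method attains the same tradeoff.

## Appendix A: Proof of Lemma 1

The recursion gives $\sqrt{A_{t+1}}-\sqrt{A_t}\ge1/(2K)$ and $A_{t+1}/K\le a_t\le(1+A_{t+1})/K$. Also, $a_t$ is increasing. Hence
$$n\le CK,\quad A_n\le C,\quad\gamma_t\le2,\quad w_t\le C/K,\quad\omega_0\le\frac{\ln(1+A_n)}{A_n}.$$
Choose $A_*$ so that $\omega_0\le10^{-4}$.

**Soundness.** Define the unrounded look-ahead point $s_t=x_t+\gamma_t(x_t-x_{t-1})$, and let $\xi_t=\hat s_t-s_t$. This vector combines two rounding errors, with coefficients of size at most $1$ and $2$. So it is diffuse and $\|\xi_t\|\le3$.

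Let $\zeta_t$ belong to the last SOLVE call of step $t$. Define on $\mathcal A$
$$\tilde Q_t(u)=Q_t(u)-\langle\beta\xi_t+K^2\zeta_t,u\rangle.$$
By (2), there is a constant $V_t$ such that
$$\tilde Q_t(u)+\tfrac\beta2\|u-s_t\|^2=V_t+\tfrac{K^2}2\|u-x_{t+1}\|^2.\tag{4}$$
Thus $\tilde Q_t$ has unit curvature, and its gradient at $x_{t+1}$ is $g_t=\beta(s_t-x_{t+1})$.

Put $z_0=0$ and
$$\psi_t=\tfrac12\|\cdot\|^2+\sum_{i<t}a_i\tilde Q_i,\qquad z_{t+1}=x_{t+1}+\frac{A_t}{a_t}(x_{t+1}-x_t).$$
The parameter definitions imply
$$\beta a_t=(1+A_t)\frac{A_{t+1}}{a_t}+A_t,\qquad s_t=x_t+\frac{1+A_t}{\beta a_t}(z_t-x_t).$$
Substitution gives
$$(1+A_t)(z_{t+1}-z_t)+A_t(x_{t+1}-x_t)+a_tg_t=0.\tag{5}$$
By induction, (5) says that $z_{t+1}$ minimizes $\psi_{t+1}$. Moreover, $A_tx_t=\sum_{i<t}a_iz_{i+1}$, and $s_t$ lies between $x_t$ and $z_t$.

Let $\tilde Q=\sum_tw_t\tilde Q_t$. The function
$$\sum_{t<n}\frac{a_t}{A_n}\,\frac{\psi_{t+1}}{1+A_{t+1}}=\frac{\omega_0}2\|\cdot\|^2+(1-\omega_0)\tilde Q\tag{6}$$
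is an average of unit-curvature quadratics, so its minimizer is $x_n$. Hence $\bar v=x_n/(1-\omega_0)$ minimizes $\tilde Q$. Apart from the final rounding error, the vector in (2) is therefore
$$\zeta=\sum_tw_t(\beta\xi_t+K^2\zeta_t),$$
which is diffuse.

The $\xi_t$ terms contribute at most $3K^2$ to its norm. For $i<t$, diffuseness gives $\langle\zeta_i,\zeta_t\rangle=o(1)$. With $d=c_1K^{-3/2}$, it follows that
$$\Big\|\sum_tw_tK^2\zeta_t\Big\|^2\le\frac CK\,K^4(6K^2d)^2+o(1)\le K^4$$
for small $c_1$. This proves soundness.

**Score on a valid thin task.** Put $\delta=K^2d^2=c_1^2/K$. Apply (1) with $t=K^{-4}$ to every point of the net. W.h.p., every radius-one rounding error in the branch has inner product at most $9K^{-4}$ in absolute value with every point of $\mathcal K$. For large $K$,
$$\beta\sup_{u\in\mathcal K}|\langle\xi_t,u\rangle|\le27K^{-2}\le\delta/4.\tag{7}$$

Let $q_{t+1}$ minimize $h+\frac\beta2\|\cdot-\hat s_t\|^2$ on $\mathcal A$. We prove by induction that
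$$\|z_t\|\le3,\qquad\min\psi_t\ge A_th(q_t)-E_t,\qquad E_t=8t(1+A_n)\delta.\tag{8}$$
Terms involving $q_0$ have coefficient zero. Choose $c_1$ so that $E_n\le10^{-4}$.

Assume (8) up to time $t$. Then $\|s_t\|\le3$ and $\|\hat s_t-x^\circ\|\le7$. Firm nonexpansiveness of the proximal map puts $q_{t+1}$ within distance $7$ of both $\hat s_t$ and $x^\circ$. Comparison with $x^\circ$ gives $h(q_{t+1})\le49\beta/2$. Thus $q_{t+1}\in\mathcal K$. By (3), all tasks within REFINE are valid and $\|x_{t+1}-q_{t+1}\|\le d$.

The points $q_t$, $x^\circ$ and the start of the last SOLVE call are determined before that call. Their inner products with $\zeta_t$ are therefore $o(1)$. Together with (2), (3) and (7), this gives
$$V_t\ge h(q_{t+1})+\tfrac\beta2\|q_{t+1}-s_t\|^2-\delta,\qquad\tilde Q_t(u)\le h(u)+\delta\quad(u=q_t,\,x^\circ).$$
By (4) and convexity of the squared norm,
$$\tilde Q_t(x_{t+1})\ge h(q_{t+1})-\delta-d\|g_t\|.$$

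We have
$$\min\psi_{t+1}=\min\psi_t+\tfrac{1+A_t}2\|z_{t+1}-z_t\|^2+a_t\tilde Q_t(z_{t+1}).$$
Insert (8) and $h(q_t)\ge\tilde Q_t(q_t)-\delta$, and expand $\tilde Q_t$ about $x_{t+1}$. The linear terms sum to $A_t\langle g_t,q_t-x_t\rangle$, so
$$\begin{aligned}\min\psi_{t+1}\ge{}&A_{t+1}h(q_{t+1})-E_t-2A_{t+1}(\delta+d\|g_t\|)\\&+\tfrac{1+A_t}2\|z_{t+1}-z_t\|^2+\tfrac{A_t}2\|x_{t+1}-q_t\|^2.\end{aligned}$$
By (5) and $A_{t+1}\le Ka_t$,
$$2A_{t+1}d\|g_t\|\le2Kd\big[(1+A_t)\|z_{t+1}-z_t\|+A_t\|x_{t+1}-q_t\|+A_td\big].$$
Using $2Kd\,x\le x^2/2+2\delta$, the total new error is at most $8(1+A_n)\delta$. This proves the second part of (8).

Also $\psi_{t+1}(x^\circ)\le\frac12+A_n\delta$, whereas $\min\psi_{t+1}\ge-E_n$. Hence $\|z_{t+1}-x^\circ\|\le2$. This completes the induction and shows that the branch does not fail.

The function (6) is at least $-E_n$ everywhere, and $\|\bar v\|\le3.1$. Therefore $\tilde Q(\bar v)\ge-10^{-3}$. Since $\tilde Q(0)=Q(0)$, this number is the score before the final rounding. That rounding changes the score by less than $10^{-3}$. ∎

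## Appendix B: Proof of Lemma 2

**Soundness.** The matrix $G$ affects a run only by aborting it. We may therefore define $w$ from the uninterrupted run, which is independent of $G$. For a fixed unit vector $a$, Gaussian second moments and (F4) give, w.h.p.,
$$\|Gw\|=(1+o(1))\|w\|,\qquad\langle G^\top Gw-w,a\rangle=o(\|w\|),\qquad\|G\|\le3\ln^{3/2}\kappa.$$
A run makes at most $\kappa$ roundings of this sketch, by the operation count (9) below. Their total has norm at most $1/\kappa$, and its image under $G^\top$ is diffuse by (1).

If the branch does not fail, then w.h.p. $\|w\|\le7/r$ in every run. Each estimation error is then diffuse and has norm at most $C\ln^{3/2}\kappa/r$. Errors from different runs have inner product $o(1)$, so their average has norm at most $C/(r\sqrt{\ln\kappa})+o(1)$. Rounding the running average adds at most $c_2$.

Let $\bar w$ be the average of the vectors $w$, and let $\hat v$ be the returned point. The averaged certificate is minimized on $\mathcal A$ at $\bar w$, so its vector in (2) is $\hat v-\bar w$. This vector is diffuse and has norm at most $2c_2$ for large $\kappa$.

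**Geometry of a task that is not thin.** By (F1), $\dim\mathcal A\ge c_Kp$. By (F2), the support function of $\mathcal K$ has mean at least $cK^{-8}$ on the unit sphere of $\mathcal A$. Put
$$\mathcal K'=x^\circ+\frac{c_2}{25K^2}(\mathcal K-x^\circ).$$
By convexity, $h\le c_2$ on $\mathcal K'$. Hence $\mathcal K'\subset\mathbb B(x^\circ,\sqrt{2c_2})\subset\mathbb B(0,2)$. Its support function is 2-Lipschitz and has spherical mean at least $4r$, for a constant $r=r(K)\le1$.

Apply (F3) to an $(r/2)$-net of the unit sphere of $W_i$, fixed in the coordinates of the random basis. If $m$ is large in terms of $r$, then w.h.p. the support function is at least $2r$ on the net. It is then at least $r$ on that entire sphere. Thus, for every $i$,
$$P_{W_i}\mathcal K'\supset W_i\cap\mathbb B(0,r).$$
In particular, $\mathcal K'$ meets $W_i^\perp$. The minimizer of $h$ on $\mathcal A\cap W_i^\perp$ is therefore within $\sqrt{2c_2}$ of $x^\circ$, and all tasks within REFINE are valid.

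**Score.** Consider one run, and let $y'$ be the start of its last SOLVE call. Correctness gives
$$V\ge-c_2,\qquad\|v-x^\circ\|\le C\sqrt{c_2},\qquad\|\zeta\|\le c_2,\qquad\|y'\|\le3.$$
Identity (2) holds on $\mathcal A\cap W_i^\perp$. It extends to $\mathcal A$ as
$$Q(u)=V+\tfrac12\|u-v\|^2+\langle\zeta,u-y'\rangle+\langle\nu,u\rangle$$
for some $\nu\in W_i$. Thus $w=v-\zeta-\nu$.

On $\mathcal K'$ we have $Q\le h\le c_2$, which gives $\langle\nu,u\rangle\le7c_2\le1$. The ball inclusion then implies $\|\nu\|\le1/r$, so $\|w\|\le3/r$.

For large $K$ and $\kappa$, all queries are within distance $\kappa/2$ of $x^\circ$, since a subcall's radius is at most $14$ times its parent's and the depth is $O(\log\kappa/\log K)+j_0$. The map $X\mapsto P_{\mathcal A}(X-\nabla h(X))$ is $\kappa$-Lipschitz and fixes $x^\circ$. Hence neither sketch test fails, w.h.p.

The subspaces $W_i$ are orthogonal, so the average of the vectors $\nu$ has norm at most $1/(r\sqrt m)$. Choose $m$ so that this is at most $c_2$. Then $\|\hat v-x^\circ\|\le C\sqrt{c_2}$.

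Each run also satisfies $Q(0)\ge\frac12\|x^\circ\|^2-C\sqrt{c_2}$. The branch's score is therefore at least $-C\sqrt{c_2}\ge-1/200$. ∎

## Appendix C: Proof of Proposition 1

Inside $j_0$ freezing branches, $\dim\mathcal A\le(1-1/m)^{j_0}p+j_0$. By (F1), we can choose $j_0=j_0(K)$ so that every valid task at that depth is thin. We now use induction over the call tree.

In the base case, $\zeta=0$. If the task is valid, the query satisfies $\|X-x^\circ\|\le2D$, and $0\le h(u)-Q(u)\le\frac L2\|u-X\|^2$. The optimality conditions give $\|v-x^\circ\|\le2LD/\lambda$. Hence $\|v-X\|\le3D$ and
$$V=Q(v)\ge h(x^\circ)-\tfrac92LD^2\ge h(x^\circ)-\lambda D^2/100.$$

In every other call, Lemmas 1 and 2 show that the selected result is sound. On a valid task, at least one branch has normalized score at least $-1/200$. This gives the first inequality in (3). Evaluating (2) at $x^\circ$ gives
$$\tfrac\lambda2\|v-x^\circ\|^2\le\lambda D^2/100+o(\lambda D^2),$$
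which gives the second. ∎

## Appendix D: Proof of Theorem 1

**Outer loop.** Put
$$\tau=L\kappa^{-4\theta}\ge\mu,\qquad\lambda=\mu+\tau,\qquad\varepsilon'=\frac{\varepsilon}{C\ln\kappa},\qquad D_0=\sqrt{\varepsilon'/\lambda}.$$
Call a radius admissible if it equals $2^iD_0$ for an integer $i\ge0$. Start with $x_0=0$ and the least admissible $\rho_0\ge R$. At step $t$, compute
$$v_t=\mathrm{REFINE}\big(f+\tfrac\tau2\|\cdot-x_t\|^2,\lambda,\mathbb R^p,x_t,16\rho_t,D_0\big).$$
Let $\rho_{t+1}$ be the least admissible radius that is at least $\|v_t-x_t\|/6$. Set $x_{t+1}=\mathrm{rd}_{\rho_{t+1}}(v_t)$.

Let $q_t$ be the exact proximal point of $x_t$, and put
$$e_t=f(q_t)+\tfrac\tau2\|q_t-x_t\|^2-f(x^*).$$
Both the proximal map and its complement are nonexpansive. Inductively, $\|v_t-q_t\|\le D_0/6$ and
$$\|q_{t+1}-x_{t+1}\|\le\|q_t-x_t\|+\|x_{t+1}-q_t\|\le8\rho_{t+1}.$$
Thus all tasks in the outer loop are valid w.h.p.

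We have $\rho_{t+1}^2\le D_0^2+\frac29\|q_t-x_t\|^2$ and $e_t\ge\frac\lambda4\|q_t-x_t\|^2$. Evaluate (2) at $x^*$, and use (1) and (3). This yields, w.h.p.,
$$\lambda\|x_{t+1}-x^*\|^2+e_t\le\tau\|x_t-x^*\|^2+2\varepsilon'.$$
In particular, $\|x_t\|\le3R$ and $\rho_t\le2R$. The algorithm halts if either bound is violated or a call fails.

After $\lceil(\lambda/\mu)\ln(\mu R^2/\varepsilon')\rceil$ steps, $\|x_t-x^*\|^2\le3\varepsilon'/\mu$. Over the next $\lceil\lambda/\mu\rceil$ steps, the average of $e_t$ is at most $5\varepsilon'$. Stop at a uniformly random one of these steps. With probability $0.9-o(1)$, it has $e_t\le50\varepsilon'$.

**Final steps.** Round $v_t$ at radius $D_0$, double $\tau$, and update $\lambda$ and $D_0$. Comparison with the previous proximal point shows that $e_t$ increases by at most $2\varepsilon'$. Repeat, computing each new proximal point by REFINE, until $\tau\ge L$.

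There are $O(\ln\kappa)$ repetitions, so $e_t\le\varepsilon/2$ throughout. An initial radius of $C\sqrt{\ln\kappa}\,D_0$ therefore suffices in each one. For the final grid point $x$ and its proximal point $q$, smoothness gives
$$f(x)-f(x^*)\le2\big(f(q)-f(x^*)\big)+L\|x-q\|^2\le\varepsilon.$$

**Evaluations.** At most $\Lambda=\lceil\log_{K^2}(450L/\lambda)\rceil$ momentum branches are nested. Each makes at most $a=CK\ln K$ calls to SOLVE. A freezing branch makes at most $b=C_K\ln^4\kappa$ calls.

With $l$ momentum levels and $j$ freezing levels remaining, the number of queries satisfies $T(l,j)\le aT(l-1,j)+bT(l,j-1)$. Here $T(0,j)=1$, and the second term is absent when $j=0$. Induction gives
$$T(l,j)\le a^l\big((l+1)b\big)^j.\tag{9}$$
This count does not depend on correctness. Since $K^\Lambda\le CK\kappa^{2\theta}$, a sufficiently large $K$ makes one call cost at most $\kappa^{2\theta+\eta/2}$ queries. We may assume $\eta\le1/4$.

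The outer loop makes $O(\kappa^{1-4\theta}\ln^2\kappa\,\ln^2(\mu R^2/\varepsilon))$ calls. This gives the stated total.

**Memory.** Every query has norm at most $C\,14^{\Lambda+j_0}R$. Its rounding radius is at least
$$c_KD_0\big(c_1K^{-3/2}/2\big)^\Lambda\ge c_K(c_1/2)^\Lambda\,\kappa^{-\theta}\sqrt{\varepsilon'/L}.$$
Storing its grid index therefore takes
$$b_0+\theta\log_2\kappa+O(\Lambda)+O_K(\log\log\kappa)$$
bits per coordinate. The index and the stored counters determine the query without reference to $\sigma$. The remaining state is as follows.

- A call of radius $D$ holds $O(1)$ grid points of rounding radius at least $cD$. By the failure rules, they lie within $CD$ of the stored start of its active child, or of the query in the base case. Encoding them relative to that point costs $O(p)$ bits per call.
- The outer iterate and the at most $j_0$ running averages cost $O_K(p\log\log\kappa)$ bits.
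- There are $O_K(\log\kappa)$ partial sketches, each using $O(k\log\kappa)$ bits. Together they use at most $p$ bits for large $\kappa$.
- Counters and scalars use $o(p)$ bits.

These data and $\sigma$ determine every active quadratic, subspace and matrix. Finally, $\Lambda=O(1+\log\kappa/\log K)$. Taking $K$, $\kappa$ and $p$ large in that order makes the total overhead at most $\eta\log_2\kappa$ bits per coordinate. ∎

## Appendix E: Proof of Lemma 3

The notation here is independent of Appendices A–D. We may assume $k\ge1$, so $gT\ge20$. Put $s_l=\Gamma^{l-1-\Lambda}$ for $1\le l\le\Lambda+1$. Then $g=s_1/(16\Gamma)$, $s_1\ge1/T$ and $\Lambda\le\log_2T$.

**Step 1: Covering the queries by sparse sets.** Start with $Z_1=\mathcal Z\cap\mathbb B(0,5T)$. At level $l\le\Lambda$, suppose a ball of radius $D\ge\Gamma s_l$ contains more than $(D/(Hs_l))^p$ remaining points of $Z_l$. Remove those points, and add an $(s_{l+1}/2)$-net of them to $Z_{l+1}$. Repeat while possible, and call the remainder $C_l$. Then
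$$|C_l\cap\mathbb B(x,D)|\le\big(D/(Hs_l)\big)^p\qquad(x\in\mathbb R^p,\ D\ge\Gamma s_l).\tag{10}$$
Each net has at most $(5D/s_{l+1})^p$ points. Hence $|Z_{l+1}|\le(5H/\Gamma)^p|Z_l|$ and $|Z_{\Lambda+1}|\le(T/H)^p$.

Every point of $Z_1$ is within $s_l$ of some $C_l$, or within $1$ of $Z_{\Lambda+1}$. All these sets lie in $\mathbb B(0,5T)$.

**Step 2: Choosing a subspace and an origin.** Let $m=\lceil2\log_2T\rceil+1$ and $d=\lceil CT^6\ln^2T\rceil$. Let $X$ be a $(p-d)\times p$ matrix with independent $\mathcal N(0,1/p)$ entries. Put $U=\ker X$, and let $P$ project onto $U^\perp$.

Fix $l$ and write $s=s_l$. Call $c_0,\dots,c_m\in C_l$ *bad* if, for every $i\ge1$,
$$D_i:=\mathrm{dist}\big(c_i,\mathrm{aff}(c_0,\dots,c_{i-1})\big)>\Gamma s,\qquad\|X(c_i-c_0)\|\le78s.$$
Given the preceding images, $X(c_i-c_0)$ is Gaussian with covariance $D_i^2I/p$. Bounding its density shows that the second condition has conditional probability at most $(234s/D_i)^{p-d}$.

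Fix a dyadic scale $D\in[\Gamma s,10T]$. By (F1), the candidates with $D<D_i\le2D$ are covered by $(30T^2)^m$ balls of radius $3D$. By (10), their probability bounds sum to at most
$$(30T^2)^m(702/H)^pT^{2d}.$$
The sum over all scales is at most $2^{-p}$, because $p\ge CT^8$. There are at most $T^{2p}$ choices of $c_0$. The expected number of bad sequences is therefore at most $T^{2p}2^{-mp}\le2^{-p}$.

By (F4), we can fix $X$ with $\|X\|\le3$ and no bad sequence at any level. Say that $c\in C_l$ is *linked* to $z$ if $\|P(c-z)\|\le13s_l$. Two points linked to the same $z$ satisfy $\|X(c-c')\|\le78s_l$. Greedy selection now gives:

> **(G)** For every $z$ and $l$, the linked points lie within $\Gamma s_l$ of the affine hull of at most $m$ points.

The tube $\{v:\|Pv\|\le19,\ \|v\|\le5T\}$ is covered by $(11T)^d$ balls of radius $20$. Translate it by a uniform point of $\mathbb B(0,T)$. It meets $Z_{\Lambda+1}$ with probability at most $(11T)^d(20/H)^p<1$.

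Move the origin to the center of a translate that misses $Z_{\Lambda+1}$. Then $C_l\subset\mathbb B(0,6T)$. Moreover, every $z\in\mathcal Z$ with $\|z\|<4T$ and $\|Pz\|<18$ is within $s_l$ of some $C_l$.

**Step 3: The objective.** Fix an orthonormal basis $e_1,\dots,e_d$ of $U$. Draw distinct indices $i_1,\dots,i_k$ uniformly, and put $u_j=e_{i_j}$.

Let $n_l$ be the power of two in $[16\Gamma^2s_l^2/s_1^2,\,32\Gamma^2s_l^2/s_1^2)$. Then $6g^2n_l\le s_l^2$. At level $l$, divide $1,\dots,k$ into consecutive blocks of length $n_l$, the last possibly shorter.

A block is *open* for $c\in C_l$ if it is the last block, or if at least $n_l/4$ of its indices satisfy $\langle u_j,c\rangle\ge-s_1$. Let $C_{l,j}$ consist of the points whose first open block contains $j$. For $1\le l\le\Lambda$, define
$$\psi_l(y)=\max_{j\le k}\Big\{g\langle u_j,y\rangle-6g^2\big((j-1)\bmod n_l\big)-\tfrac14\min\{8s_l,\mathrm{dist}(Py,PC_{l,j})\}^2\Big\}.$$
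The distance to an empty set is infinite. Also put $s_0=1$ and
$$\psi_0(y)=\|Py\|+2g(\|y\|-T)_+-20.$$
For $0\le l\le\Lambda$, let
$$\varphi_l(z)=\min_y\{\psi_l(y)+\tfrac12\|y-z\|^2\},\qquad t_l=\varphi_l+4s_l^2.$$
With $\pi$ ranging over probability vectors, the objective is
$$f(z)=\max_\pi\sum_{l=0}^\Lambda\Big(\pi_lt_l(z)-\tfrac12s_l^2\pi_l^2\Big)+\tfrac12\|Pz\|^2+\frac{\|z\|^2}{2T^2}.\tag{11}$$

*Convexity.* The function $\psi_l+\frac14\|P\cdot\|^2$ is convex. The quadratic form $\frac12\|y-z\|^2-\frac14\|Py\|^2+\frac12\|Pz\|^2$ is nonnegative, hence jointly convex. Partial minimization shows that $\varphi_l+\frac12\|P\cdot\|^2$ is convex. Therefore $f$ is $T^{-2}$-strongly convex.

*Smoothness.* The minimization defining $\varphi_l$ is strongly convex. Its solution $y$ satisfies $\nabla\varphi_l(z)=z-y$, and $\varphi_l$ has upper curvature at most $1$. Each $\psi_l$ is $(4s_l+g)$-Lipschitz, so $t_l$ is $5s_l$-Lipschitz.

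As a function of $(t_l)$, the maximum in (11) exceeds its linearization by at most $\sum_l(\Delta t_l)^2/(2s_l^2)$. Hence $f$ has smoothness at most $25(\Lambda+1)+3\le53\Lambda$.

*Values.* Since $t_0\ge-16$, we have $f(z)\ge-16.5+\|z\|^2/(2T^2)$. The point $-(20/g)\sum_ju_j$ has norm at most $T$ and value at most $-15.5$. Thus $|f(x^*)|\le17$, and $\|x^*\|\le2T$ in the new coordinates.

The optimal weights in (11) have the form
$$\pi_l=(t_l-\vartheta)_+/s_l^2,\qquad\vartheta\ge\max_l(t_l-s_l^2).\tag{12}$$
Also $\varphi_0\ge\psi_0-1$. If $\|z\|\ge4T$, then $t_0-1\ge g\|z\|+22>t_l$ for every $l\ge1$. At such points, $f$ is positive and the oracle answer is independent of the hidden indices.

**Step 4: What one query reveals.** Suppose $\|z\|<4T$. Let $E$ be the linear span of $z$ and the points supplied by (G) at all levels. Put
$$S(z)=\{i:\|P_Ee_i\|>g/(6T)\}.$$
This set does not depend on the hidden indices, and $|S(z)|\le(\Lambda m+1)(6T/g)^2$. For $\|z\|\ge4T$, put $S(z)=\emptyset$.

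Call $J\in\{0,\dots,k-1\}$ *safe* if $J\bmod n_l<n_l/2$ for every $l$. Clearing $\Lambda$ specified binary digits makes any index safe. Hence at least $k2^{-\Lambda}$ indices are safe.

*Claim.* If $J$ is safe, $z\in\mathcal Z$, and $i_j\notin S(z)$ for all $j>J$, then the oracle answer at $z$ is determined by $z,i_1,\dots,i_{J+1}$.

We may assume $\|z\|<4T$. Then $|\langle u_j,z\rangle|\le g$ for $j>J$. Fix $l\ge1$, write $s=s_l$, and let $I$ be the block containing $J+1$.

For a linked point $c$ and $j>J$, we have $|\langle u_j,P_Ec\rangle|\le g\le s_1/2$ and $\|c-P_Ec\|\le\Gamma s$. By Bessel's inequality, at most $4\Gamma^2s^2/s_1^2\le n_l/4$ such indices satisfy $\langle u_j,c\rangle<-s_1$. Since $J$ is safe, $I$ is open for $c$. The first open block of $c$ is thus no later than $I$, and is determined by $u_1,\dots,u_J$.

Consider the open set
$$O=\{y:\|y-z\|<5s,\ \|P_U(y-z)\|<2g\}.$$
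It contains the minimizer defining $\varphi_l(z)$, because $\psi_l$ is $(4s+g)$-Lipschitz and is $g$-Lipschitz along $U$. On $O$, only linked points affect the distance terms, and $|\langle u_j,y\rangle|\le3g$ for $j>J$. Consequently:

- terms with $j\le J+1$ are determined by $u_1,\dots,u_{J+1}$;
- later terms in $I$ are dominated by term $J+1$;
- terms in later blocks are at most $3g^2-16s^2\le-15s^2$.

Thus $\max\{\psi_l,-15s^2\}$ is determined on $O$.

If $t_l(z)\ge0$, the minimizer $y$ satisfies
$$\psi_l(y)\ge-4s^2-\tfrac12(4s+g)^2>-15s^2.$$
Any other hidden sequence satisfying the hypotheses, with the same first $J+1$ indices, then gives the same $\psi_l$ near $y$. By strong convexity it gives the same minimizer. So for two such sequences, either $t_l(z)$ and $\nabla t_l(z)$ agree, or $t_l(z)$ is negative for both.

By (12), it remains to find a level with $t_l(z)\ge s_l^2$. Then $\vartheta\ge0$, and negative levels have no effect on the answer.

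If $\|Pz\|\ge18$, level $0$ has this property. Otherwise, choose $l$ and $c\in C_l$ with $\|z-c\|\le s_l$. If the first open block of $c$ is $I$, take $j=J+1$. If it is earlier, it has at least $n_l/4$ indices with $\langle u_j,c\rangle\ge-s_1$. By Bessel's inequality, one of them has $|\langle u_j,z-c\rangle|\le s_1$.

In both cases, $c\in C_{l,j}$ and $\langle u_j,z\rangle\ge-2s_1$. Keeping only this term and this point $c$ gives
$$\varphi_l(z)\ge-2gs_1-s_l^2-\tfrac12g^2-\tfrac12\|P(z-c)\|^2\ge-3s_l^2.$$
This proves the claim.

**Step 5: Conclusion.** List the safe indices as $0=J_0<J_1<\cdots$. Fix the algorithm's randomness. Simulate queries $z_0,\dots,z_{N-1}$ and the output $z_N$, answering $z_t$ by the rule in the claim with $J=J_t$. Give a fixed answer when no hidden sequence meets its hypotheses.

In this simulation, $z_t$ depends only on $i_1,\dots,i_{J_t}$. By a union bound, the probability that $i_j\in S(z_t)$ for some $t$ and $j>J_t$ is at most
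$$\frac{k^2(\Lambda m+1)(6T/g)^2}{d-k}\le0.1.$$
Outside this event, the simulated and real runs coincide. Moreover, either $\|z_N\|\ge4T$, or $|\langle u_k,z_N\rangle|\le g$. In the second case, term $k$ at level $1$ gives
$$f(z_N)\ge t_1(z_N)-\tfrac12s_1^2\ge-\tfrac32g^2-\tfrac{27}2s_1^2\ge-14.$$
In both cases the gap exceeds $1$. Averaging fixes one hidden sequence with the required failure probability. ∎

## Appendix F: Proof of Theorem 2

We may assume the algorithm makes at most $\kappa\le2^p$ queries. They all belong to a fixed set $\mathcal Z$ of size at most $2^{p(b_0+B+1)}$. Put
$$\Lambda=\lceil\sqrt{B+1}\rceil,\qquad L_0=53\Lambda,\qquad T=\sqrt{\kappa/L_0},\qquad\ell=\sqrt{L_0\varepsilon/L}.$$
Averaging over $x_c\in\mathbb B(0,R/2)$ gives a center with
$$|\mathcal Z\cap\mathbb B(x_c,5T\ell)|\le|\mathcal Z|\,(10T\ell/R)^p\le(YT)^p,\qquad Y=20\sqrt{L_0}\,2^B.$$

Apply Lemma 3 to $(\mathcal Z-x_c)/\ell$, and rescale its function to $\varepsilon f((x-x_c)/\ell)$. This function is $\mu$-strongly convex and $L$-smooth. Its minimizer has norm at most $R/2+3\sqrt{\varepsilon/\mu}\le R$, and its minimum has magnitude at most $17\varepsilon\le LR^2$. Hence $N(B)\ge k2^{-\Lambda}-1$.

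Since $\log_2\Gamma^{\Lambda+1}=B+O(\sqrt{B+1})$, this gives the second term of the theorem. If $T<2$ or $k=0$, that term is trivial for small $c$.

The first term is the classical bound [14], [16], and it also follows from Steps 3–5. Take $\Lambda=1$, $s_1=1$, $P=0$, one block and no distance terms. Set $k=\lfloor T/50\rfloor$ and $g=(6k)^{-1/2}$. For large $T$, the claim holds for every query and every $J$, with $E=\mathrm{span}(z)$. The same rescaling gives $N(B)\ge c\sqrt\kappa-1$. ∎
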